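\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\AM}{\mathbf{AM}}
\newcommand{\coAM}{\mathbf{coAM}}
\newcommand{\SZK}{\mathbf{SZK}}
\newcommand{\SGI}{\mathrm{SGI}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Fr}{Fr}

\title{Verifying generic global identifiability of non-exceptional ODE models over $\CC$ is not NP-hard unless the polynomial hierarchy collapses}
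\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ODE model is structurally globally identifiable if generic input-output data determine its parameters uniquely over the complex numbers. This is the property that identifiability software tests. Its local version is decidable in randomized polynomial time, while uniqueness at every point of a domain leads to an NP-hard problem. We study the structural problem for models defined over $\Q$: for all parameters of a linear model, and for all parameters and initial states of a rational model. We prove that it lies in $\SZK\subseteq\AM\cap\coAM$ under the promise that the model is not exceptional. A model is exceptional if its ambiguity is built entirely from covers that have affine monodromy and degree above a chosen polynomial bound, as for $\alpha\mapsto\alpha^\ell$ with $\ell$ a huge prime. This case is left open. Under the promise, the problem is neither NP-hard nor coNP-hard unless the polynomial hierarchy collapses, yet it is at least as hard as graph automorphism. The upper bound uses the classification of finite simple groups and no unproved hypothesis.
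\end{abstract}

\section{Introduction}

Before the parameters of an ODE model are fitted to data, one wants to know whether the data can determine them. Most useful models lose this property at some special parameter values, for instance where a rate vanishes. The standard notion is therefore generic. A model is \emph{structurally globally identifiable} if the data produced by generic parameter values are matched by no other complex parameter values. This is what SIAN and StructuralIdentifiability.jl decide~\cite{HOPY,DGHP}. The problem amounts to membership in a subfield of a rational function field, and it is solved with Gr\"obner bases~\cite{DP}.

Sedoglavic~\cite{Sed} showed that local identifiability is decidable in randomized polynomial time. Ovchinnikov and Soto~\cite{OS} took up the complexity of the global problem and related it to the NP-hard problem of injectivity on a prescribed domain. Their hard instances fail to be injective only on a set of measure zero, and all of them are structurally identifiable (Example~\ref{ex:os}). So the complexity of the structural problem is a separate question. After a random specialization, non-identifiability becomes the solvability of a polynomial system~\cite{HOPY}. Solvability is in the counting hierarchy~\cite{AGS}, and it is in $\AM$ under the generalized Riemann hypothesis~\cite{Koi}. For generic identifiability of causal models and of hidden Markov models, polynomial-space algorithms are given in~\cite{DZBL,ZJ}. These upper bounds leave open the natural guess that structural identifiability is as hard as solving polynomial systems.

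We show that this guess is wrong outside one explicit class of models, unless the polynomial hierarchy collapses. The main step is an Arthur--Merlin proof that a model \emph{is} identifiable, that is, that the polynomial system has no second solution. It applies to the full parameter tuple of a linear model, and to the parameters together with the initial states of any rational model, in both cases with coefficients in $\Q$. The protocol is sound for all models that are not \emph{exceptional} (Definition~\ref{def:exc}). In particular, it is sound in each of the following cases:
\begin{itemize}
\item infinitely many, or only polynomially many, values fit the data;
\item the model has a symmetry of small order over $\Q$, such as an exchange of two compartments;
\item the $d\geqslant5$ values that fit the data are permuted by the full symmetric group, even if $d$ is exponentially large.
\end{itemize}
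On non-exceptional models the problem lies in $\AM\cap\coAM$, and we show that it is at least as hard as graph automorphism (Theorem~\ref{thm:main} and Corollary~\ref{cor:final}). We do not settle the exceptional models. We also do not treat the identifiability of one parameter when other parameters are ambiguous.

The proof converts the question into the size of the image of a map over finite fields. The closest earlier use of this idea is by Guo, Saxena and Sinhababu~\cite{GSS}, who placed algebraic independence over finite fields in $\AM\cap\coAM$; see also~\cite{DGRV} and the graph non-isomorphism protocol of~\cite{GMW}. In~\cite{GSS}, the gap in image size comes from a drop in dimension. Here the dimensions agree, and a map of degree greater than one can be injective on the points over a finite field. The link between this phenomenon and derangements in monodromy groups is classical~\cite{FGS,GW}. Fulman and Guralnick~\cite{FG1} proved that non-affine primitive groups have many derangements. We need a version for Frobenius cosets, which may contain no derangements at all. We also need it to be effective over fields with polynomially many bits, although the group may have doubly exponential order. Lemma~\ref{lem:group} provides both.

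Section~\ref{sec:defs} contains the definitions and examples. The main theorem is stated in Section~\ref{sec:main}. Its lower bounds are proved in Section~\ref{sec:lower} and its upper bound in Section~\ref{sec:upper}.

\section{Definitions}\label{sec:defs}

A \emph{model} is a system
\begin{equation}\label{eq:sys}
\Sigma=\begin{cases}x'=f(x,\alpha,u),\\ y=g(x,\alpha,u),\end{cases}
\end{equation}
with states $x=(x_1,\ldots,x_n)$, parameters $\alpha=(\alpha_1,\ldots,\alpha_s)$, and any number of inputs $u$ and outputs $y$. The entries of $f$ and $g$ are rational functions over $\Q$. The model is \emph{linear} if $f$ and $g$ are linear in $(x,u)$. It is then given by its coefficient matrices over $\Q(\alpha)$. We use the following conventions.
\begin{enumerate}
\item A rational function is given by two circuits with gates $+,-,\times$ and the constant $1$, which compute a numerator and a nonzero denominator. This includes dense and sparse representations.
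\item The rules $\alpha'=0$ and $x'=f$ define a derivation on $\Q(\alpha,x,u,u',\ldots)$. The \emph{data field} $K_\Sigma$ is the subfield generated by $u$, by $y=g$, and by all their derivatives.
\item If $E$ is a subfield of a rational function field over $\Q$, then $\CC E$ is its compositum with $\CC$ in the corresponding field over $\CC$. Passing from $E$ to $\CC E$ preserves degrees of extensions.
\item A permutation group is \emph{affine} if it has a regular elementary abelian normal subgroup. Its degree is then a prime power. A primitive group is affine if and only if it has an abelian minimal normal subgroup, and this is then its only minimal normal subgroup.
\item The \emph{monodromy group} of a finite extension $F'/F$ is the Galois group of its normal closure, acting on the $F$-embeddings of $F'$. The extension is \emph{affine} if this group is affine.
\end{enumerate}

\begin{definition}[Structural global identifiability]\label{def:id}
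An \emph{instance} is one of the following, together with the indicated field extension $K\subseteq L$:
\begin{enumerate}
\item[(a)] a linear model, with $K=K_\Sigma$ and $L=K_\Sigma(\alpha)$;
\item[(b)] any model, with $K=K_\Sigma$ and $L=K_\Sigma(\alpha,x)$;
\item[(c)] a rational map $\varphi=(\varphi_1,\ldots,\varphi_m)$ over $\Q$ in variables $z=(z_1,\ldots,z_\nu)$, with $K=\Q(\varphi)$ and $L=\Q(z)$.
\end{enumerate}
Its \emph{identifiability degree} is $d=[L:K]\in\{1,2,\ldots,\infty\}$. The instance is \emph{identifiable} if $d=1$.
\end{definition}

\begin{remark}
Membership in the data field is equivalent to the analytic definition of global identifiability~\cite[Proposition~3.4]{HOPY}. So (a) concerns all parameters, and (b) concerns all parameters and initial states. Case (c) covers coefficient maps of input-output equations given by circuits. There $d$ is the number of complex points in a generic fiber of $\varphi$, and this number does not change if $\varphi$ is restricted to a dense Zariski open set.
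\end{remark}

\begin{example}\label{ex:os}
Up to notation, the hardness proof in~\cite{OS} uses the maps
\[
(z_1,\ldots,z_{\nu})\longmapsto\bigl(z_1,\ldots,z_{\nu-1},\,z_\nu\,h(z_1,\ldots,z_{\nu-1})\bigr),
\]
where the real zeros of the nonzero polynomial $h$ are the solutions of a knapsack problem. Such a map has a rational inverse. Hence $d=1$, whether or not the knapsack problem is solvable.
\end{example}

\begin{definition}[Exceptional instances]\label{def:exc}
Let $B\geqslant2$ be an integer. An instance is \emph{$B$-exceptional} if $1<d<\infty$ and, for all fields $K\subseteq E\subsetneq E'\subseteq L$, the extension $\CC E'/\CC E$ is a tower of affine extensions, each of degree greater than $B$.
\end{definition}

The name is borrowed from exceptional covers~\cite{FGS}, although the two notions are not identical.

\begin{remark}\label{rem:criteria}
An instance with $1<d<\infty$ is not $B$-exceptional in any of the following cases.
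\begin{enumerate}
\item For some prime $r\mid d$, the largest power of $r$ dividing $d$ is at most $B$. This includes $d\leqslant B$. Indeed, the degree of an exceptional instance is a product of prime powers greater than $B$.
\item $L$ has a nontrivial $K$-automorphism of order at most $B$. Take $E'=L$ and let $E$ be the fixed field.
\item Some $\CC E'/\CC E$ has a primitive monodromy group that is not affine, such as the symmetric or alternating group of degree at least $5$. A tower would then have only one step.
\end{enumerate}
\end{remark}

\begin{example}\label{ex:power}
For a prime $\ell$, the model $x'=\alpha^\ell x$, $y=x$ has a circuit with $O(\log\ell)$ gates. It has $d=\ell$ and cyclic monodromy over $\CC$. It is $B$-exceptional exactly when $\ell>B$.
\end{example}

We use the classes $\AM$ and $\coAM$ of problems with Arthur--Merlin proofs, and the class $\SZK$ of problems with statistical zero-knowledge proofs. All are classes of promise problems; see~\cite{AB,SV}. We have $\SZK\subseteq\AM\cap\coAM$~\cite{For,AH}.

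\begin{definition}[Entropy approximation]\label{def:ea}
The input is a Boolean circuit and an integer $h$. The Shannon entropy of the output of the circuit on a uniform input is promised to be at least $h+1$ (yes) or at most $h-1$ (no). This problem is in $\SZK$~\cite{GSV}.
\end{definition}

\section{Main result}\label{sec:main}

Let $\SGI$ be the following promise problem. The input is an instance and an integer $B\geqslant2$ written in unary. The promise is that the instance is not $B$-exceptional. The question is whether it is identifiable.

Call a polynomial $F\in\Q[v_1,\ldots,v_r]$ \emph{rigid} if the identity is the only matrix in $\mathrm{GL}_r(\CC)$ that fixes it. Two polynomials are \emph{equivalent} if they lie in the same $\mathrm{GL}_r(\CC)$-orbit.

\begin{theorem}[Main Result]\label{thm:main}
\leavevmode
\begin{enumerate}
\item $\SGI\in\SZK$. In particular, $\SGI\in\AM\cap\coAM$.
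\item The following problems are Karp reducible to $\SGI$ for linear models with one output: whether a graph has no nontrivial automorphism, and whether two cubic polynomials, promised to be rigid, are inequivalent. The second reduction only produces instances with $d\leqslant2$.
\item Computing $d$ for linear models with one output, without any promise, is $\#\mathbf{P}$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 2 and 3 are Lemmas~\ref{lem:iso} and~\ref{lem:count}. Part 1 is Lemma~\ref{lem:entropy}.
\end{proof}

No polynomial-time algorithm is known for either problem in part 2; see~\cite{Bab,GQ} for graphs and for polynomials.

\subsection{Lower bounds}\label{sec:lower}

We will use the following fact twice. Adjoining the same new indeterminates to $K$ and $L$ does not change $d$. If $d<\infty$, then by Galois theory it also preserves the lattice of intermediate fields and their monodromy groups. Hence it preserves being $B$-exceptional.

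As in~\cite{OS}, attach to a rational map $\varphi$ the linear model
\[
\Sigma_\varphi:\quad x_1'=x_2,\ \ldots,\ x_{m-1}'=x_m,\quad x_m'=\sum_{j=1}^m\varphi_j(\alpha)x_j,\quad y=x_1 .
\]
The determinant $\det(y^{(i+j)})_{0\leqslant i,j<m}$ equals $\pm1$ at $x=(0,\ldots,0,1)$, so it is nonzero. Cramer's rule gives $K_{\Sigma_\varphi}=\Q(\varphi(\alpha),x)$. Thus the extension of $\Sigma_\varphi$ is obtained from that of $\varphi$ by adjoining $x$, and it suffices to construct maps.

\begin{lemma}\label{lem:iso}
Part 2 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Given a graph $\Gamma$ on $\{1,\ldots,r\}$ with $r\geqslant2$, put
\[
F=\sum_i v_i^3+\sum_{ij\in\Gamma}v_iv_j+\sum_i v_i .
\]
An invertible matrix that fixes the cubic part preserves its Hessian determinant $6^rv_1\cdots v_r$ up to a scalar, so it is monomial. If it also fixes the linear part, it is a permutation matrix. Hence the stabilizer of $F$ is $\mathrm{Aut}\,\Gamma$.

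Let $\varphi$ send an $r\times r$ matrix $Z$ to the coefficient vector of $F(Zv)$. On $\mathrm{GL}_r(\CC)$, the fibers of $\varphi$ are the cosets $(\mathrm{Aut}\,\Gamma)Z$. So $d=|\mathrm{Aut}\,\Gamma|$. If $d>1$, then $\Gamma$ has an automorphism of prime order at most $r$, and it acts on $L$ over $K$. By Remark~\ref{rem:criteria}, the promise holds with $B=r$.

Now let $F_1,F_2$ be rigid cubic polynomials, and let $a_i$ be the coefficient vector of $F_i(Z_iv)$. Let $\varphi(Z_1,Z_2)$ list the coefficients of $(T-a_1\cdot w)(T-a_2\cdot w)$ as a polynomial in new variables $T,w$. These coefficients determine exactly the unordered pair $\{a_1,a_2\}$. Restrict $\varphi$ to invertible matrices. By rigidity, $a_i$ determines $Z_i$. If $F_1$ and $F_2$ are inequivalent, only one ordering of the pair is possible, so $d=1$. Otherwise both orderings are possible, and $d=2$. The promise holds with $B=2$.
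\end{proof}

\begin{lemma}\label{lem:count}
Part 3 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $0\neq w\in\Z^\nu$ and $c\in\Z$. Computing the number $N$ of points $z\in\{0,1\}^\nu$ with $w\cdot z=c$ is $\#\mathbf{P}$-hard. Note that $N<2^\nu$. Put $\varphi_i=z_i(z_i-1)/(w\cdot z-c)$. For each $v\in\CC^\nu$, the system
\[
z_i(z_i-1)=v_i(w\cdot z-c),\qquad 1\leqslant i\leqslant\nu,
\]
has no solutions at infinity, so it has $2^\nu$ solutions counted with multiplicity. The solutions with $w\cdot z=c$ are the $N$ Boolean points. They are simple for $v=0$, and hence for generic $v$. The other solutions form $\varphi^{-1}(v)$. So $\varphi$ is dominant, its generic fiber is reduced, and $d=2^\nu-N$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}

\subsubsection{From models to maps}

Let $S$ be the size of the input, including $B$. Call a number \emph{moderate} if it is at most $2^{S^{O(1)}}$, with an absolute implied constant. Call an integer polynomial in $S^{O(1)}$ variables moderate if its degree and the bit lengths of its coefficients are moderate. A quotient of two such polynomials is a moderate rational function.

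Circuits of size $S^{O(1)}$ compute moderate polynomials. Resultants and discriminants of moderate polynomials are moderate, and so are their factors, by Gelfond's inequality. A nonzero moderate polynomial reduces to zero modulo only moderately many primes. A nonzero polynomial of degree $\delta$ over $\F_q$ has at most $\delta q^{\nu-1}$ zeros in $\F_q^\nu$.

\begin{lemma}\label{lem:maps}
From an instance of type (b), one can compute in polynomial time a rational map that has the same $d$ and is $B$-exceptional for the same values of $B$. For type (a), this can be done by a randomized algorithm, with error at most $2^{-\lambda}$, in time polynomial in $S$ and $\lambda$.
\end{lemma}
\begin{proof}
Put $N=n+s$ and $U=\Q(u,u',\ldots)$. For each output $y_i$, take the least $j$ such that $y_i^{(j)}$ is algebraic over $U(y_i,\ldots,y_i^{(j-1)})$. Then $j\leqslant N$. Differentiating the minimal polynomial shows that $U(y_i,\ldots,y_i^{(j)})$ is closed under the derivation. So $K_\Sigma=U(Y)$, where $Y=(y,y',\ldots,y^{(N)})$.

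The tuple $Y$ depends only on $\alpha$, $x$ and $\bar u=(u,\ldots,u^{(N)})$. Picard iteration on truncated power series gives circuits of polynomial size for it. For type (b), take the map $(\alpha,x,\bar u)\mapsto(\bar u,Y)$. The extension of the model is obtained from the extension of this map by adjoining the higher derivatives of $u$.

For type (a), we have $Y=M(\alpha)x+M_1(\alpha)\bar u$ for matrices $M,M_1$ over $\Q(\alpha)$. Let $M_I$ consist of columns of $M$ that form a basis of its column space. Then $Mx=M_I\tilde x$, where $\tilde x$ is a tuple of $\Q(\alpha)$-linearly independent linear forms in $x$. The entries of $\alpha,\tilde x,\bar u$ are algebraically independent, and $\Q(\alpha,\bar u,Y)=\Q(\alpha,\tilde x,\bar u)$. So we take the map $(\alpha,\tilde x,\bar u)\mapsto(\bar u,M_I\tilde x+M_1\bar u)$. The minors of $M$ are moderate. Hence $I$ can be found, with the stated error, by evaluating $M$ at a random point modulo a random prime with $(S+\lambda)^{O(1)}$ bits.
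\end{proof}

\subsubsection{Fixed points in primitive groups}

For a permutation $g$, let $\Fix(g)$ be its set of fixed points and let $\fix(g)=|\Fix(g)|$. Put $\col(g)=\fix(g)$ if $\fix(g)\geqslant2$, and $\col(g)=0$ otherwise. When $g$ is a Frobenius element, $\col(g)$ counts the rational points of a fiber that collide with another one.

We use the orbit-counting lemma for cosets. If a finite group $A$ acts on a finite set, $G$ is normal in $A$, and $a\in A$, then
\begin{equation}\label{eq:burnside}
\frac1{|G|}\sum_{g\in aG}\fix(g)=\#\{G\text{-orbits that are stable under }a\}.
\end{equation}
We also use three consequences of the classification of finite simple groups.
\begin{enumerate}
\item[(G1)] \cite{Mar} Let $A$ be a primitive group of degree $e$. Then $|A|<e^{1+\log_2e}$, or $A$ is one of four Mathieu groups, or $\mathrm{Alt}(a)^r\leqslant A\leqslant\mathrm{Sym}(a)\wr\mathrm{Sym}(r)$, acting on the $r$-tuples of $j$-element subsets of $\{1,\ldots,a\}$.
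\item[(G2)] \cite{FG1,FG2} There is an absolute constant $\delta_0>0$ with the following property. If $T$ is a finite nonabelian simple group and $T_0<T$ is a proper subgroup, then at least $\delta_0|T|$ elements of $T$ lie in no conjugate of $T_0$.
\item[(G3)] For such $T$, we have $|\Out T|=O(\log|T|)$; see, e.g., \cite{GMP}.
\end{enumerate}

\begin{definition}
A \emph{$J$-test} for a permutation group $A$ on a set $\Lambda$ is a function
\[
\psi(g)=\sum_{\tau:\ g\tau=\tau}c_\tau\qquad(g\in A).
\]
Here $\tau$ ranges over the tuples of points of $\Lambda$ of lengths $1,\ldots,J$. The real numbers $c_\tau$ are constant on $A$-orbits and satisfy $|c_\tau|\leqslant2^J$.
\end{definition}

\begin{lemma}\label{lem:group}
There is an absolute constant $c$ with the following property. Let $A$ be primitive on a set $\Lambda$ of size $e\geqslant2$, let $G$ be a transitive normal subgroup, and let $A=\langle\sigma\rangle G$. Let $B\geqslant2$, and suppose that $e\leqslant B$ or that $A$ is not affine. Then, for each integer $J\geqslant(B+\log_2e)^c$, there are $k\in\{1,\ldots,J\}$ and a $J$-test $\psi$ such that $\psi\leqslant\col$ on $A$ and the mean of $\psi$ on $\sigma^kG$ is at least $1/J$.
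\end{lemma}
\begin{proof}
\emph{Case 1: $e\leqslant B$.} The group $G$ has fewer than $e$ orbits on ordered pairs of distinct points. So one of these orbits is stable under $\sigma^k$ for some $1\leqslant k\leqslant B$. Take $\psi=\fix\cdot(\fix-1)/B$. Then $\psi\leqslant\col$, and by~\eqref{eq:burnside} its mean on $\sigma^kG$ is at least $1/B$.

\emph{Case 2: $A$ is of the third type in (G1), with $a\geqslant8$.} We may assume $1\leqslant j\leqslant a/2$. We have $r\leqslant\log_2e$. Since $A$ is primitive, it permutes the factors of $N=\mathrm{Alt}(a)^r$ transitively. So $N$ is a minimal normal subgroup. Its centralizer in $A$ is trivial, and hence $N\leqslant G$.

Call two points of $\Lambda$ \emph{adjacent} if they differ in one coordinate only, by the exchange of one element. This relation is $A$-invariant. The group $N$ has $r$ orbits on ordered adjacent pairs. Consider also the triples $(\omega,\omega',\omega'')$ with $\omega'$ and $\omega''$ adjacent to $\omega$. The $N$-orbit of such a triple is determined by the two coordinates that change and, if these coincide, by whether the removed elements agree and whether the added elements agree. Parity is no obstruction, because $a-j\geqslant4$ leaves two unused elements to transpose. So there are at most $4r+r(r-1)\leqslant4r^2$ orbits of triples.

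Choose $1\leqslant k\leqslant r$ such that $\sigma^k$ stabilizes a $G$-orbit of adjacent pairs. Let $Z_\omega(g)$ be the number of fixed points of $g$ adjacent to $\omega$. Put $\epsilon=1/(4r^2)$ and
\[
\psi(g)=\sum_{\omega\in\Fix(g)}\bigl(2\epsilon Z_\omega(g)-\epsilon^2Z_\omega(g)^2\bigr).
\]
This is a $3$-test. Each summand is at most $1$ and vanishes when $Z_\omega(g)=0$, so $\psi\leqslant\col$. Applying~\eqref{eq:burnside} to the pairs and to the triples, we see that the mean of $\psi$ on $\sigma^kG$ is at least $2\epsilon-4r^2\epsilon^2=\epsilon$.

\emph{Case 3: all remaining groups.} Now $A$ is not affine, and (G1) gives
\[
b:=1+\lfloor\log_2|A|\rfloor=O(\log^2e).
\]
We take $\psi=\col$, and first show that this is a $J$-test.

Call a nonempty subset of $\Lambda$ \emph{closed} if it is the fixed set of a subgroup of $A$. For a nonempty tuple $\tau$, let $\cl(\tau)$ be the fixed set of its stabilizer. A chain of subgroups of $A$ has at most $b$ members. Therefore a chain of closed sets has at most $b$ members, and every closed set equals $\cl(\tau)$ for some $\tau\in\Lambda^b$. Define $\mu$ on closed sets by
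\[
\sum_{C'\subseteq C}\mu(C')=\begin{cases}|C|&\text{if }|C|\geqslant2,\\0&\text{if }|C|=1.\end{cases}
\]
By M\"obius inversion, $\mu(C)$ is a signed sum over chains, so $|\mu(C)|\leqslant e(e^b+1)^b$. Divide $\mu(C)$ equally among the tuples $\tau\in\Lambda^b$ with $\cl(\tau)=C$, and call the shares $c_\tau$. An element $g$ fixes $\tau$ if and only if $\cl(\tau)\subseteq\Fix(g)$. Since $\Fix(g)$ is closed or empty, $\sum_{g\tau=\tau}c_\tau=\col(g)$. So $\col$ is a $J$-test if $c$ is large enough.

It remains to bound the mean. Let $N\leqslant G$ be a minimal normal subgroup of $A$. It is transitive, and it is a product of $r$ copies of a nonabelian simple group. Let $T$ be one factor and put $A_1=T\times C_A(T)$. Then $N\leqslant A_1$, and (G3) gives
\[
[A:A_1]\leqslant r\,|\Out T|=O(\log|N|)=O(b).
\]
Consider a coset of $N$ in $A_1$. By~\eqref{eq:burnside}, the mean of $\fix$ on it is $1$. So the mean of $\col$ on it equals the proportion of its elements with $\fix\neq1$. The stabilizers $T_\omega$, for $\omega\in\Lambda$, are conjugate in $T$, and they are proper subgroups. There are two possibilities.
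\begin{itemize}
\item Suppose $T_\omega=1$, and let $g\in A_1$ fix $\omega$. Since $g$ acts on $T$ as an inner automorphism, it commutes with some $h\in T\setminus\{1\}$. Then $g$ also fixes $h\omega\neq\omega$. So no element of $A_1$ has exactly one fixed point.
\item Suppose $T_\omega\neq1$. Its normalizer $T_0$ in $T$ is proper, because $T$ is simple. If $g\in A_1$ fixes a point, then the $T$-component of $g$ lies in a conjugate of $T_0$. This component is uniformly distributed on each coset of $N$. By (G2), a proportion at least $\delta_0$ of the coset has no fixed point.
\end{itemize}
In both cases the mean of $\col$ on the coset is at least $\delta_0$.

Put $k=[A:GA_1]$. Since $A/G$ is generated by the image of $\sigma$, we have $\sigma^k\in GA_1$. So $\sigma^kG\cap A_1$ is a coset of $G\cap A_1$. It is a union of cosets of $N$, and it makes up a proportion at least $1/[A:A_1]$ of $\sigma^kG$. Hence the mean of $\col$ on $\sigma^kG$ is at least $\delta_0/[A:A_1]$. For large $c$, this is at least $1/J$, and $k\leqslant J$.
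\end{proof}

\subsubsection{Reduction modulo primes}

Fix a rational map $\varphi$ given by circuits of size $S^{O(1)}$. Let $Q\in\Z[z]$ be the product of its given denominators. We use the effective Noether forms of Kaltofen~\cite{Kal}:
\begin{enumerate}
\item[(N)] For $\delta,r\geqslant2$, there are integer polynomials, of degree and coefficient bit length $(\delta r)^{O(1)}$, in the coefficients of a polynomial $F$ of degree at most $\delta$ in $r$ variables, with the following property. Over any field, they all vanish if and only if $\deg F<\delta$ or $F$ is not absolutely irreducible.
\end{enumerate}

\begin{lemma}\label{lem:relation}
Let $t_1,\ldots,t_r,h\in\Q(z)$ be moderate. Suppose that the $t_i$ are algebraically independent and that $h$ is algebraic over $\Q(t)$. Then the irreducible polynomial $P_h\in\Z[t,T]$ with $P_h(t,h)=0$ is moderate.
\end{lemma}
\begin{proof}
Adding some of the $z_i$ to $t$ does not change $P_h$, so assume $r=\nu$. Write the $\nu+1$ functions over a common denominator, with all degrees at most $\delta$. A relation of degree at most $e$ is a nonzero solution of a homogeneous linear system with $\binom{e+\nu+1}{\nu+1}$ unknowns and $\binom{e\delta+\nu}{\nu}\leqslant\delta^\nu\binom{e+\nu}{\nu}$ equations. For $e=(\nu+1)\delta^\nu$, there are more unknowns than equations. Cramer's rule gives a moderate relation, and $P_h$ is a factor of it.
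\end{proof}

Write $c_h\in\Z[t]$ for the leading coefficient of $P_h$ with respect to $T$. Until Lemma~\ref{lem:gap}, assume that $d<\infty$. Choose $\nu$ algebraically independent components of $\varphi$ and call them $t$. By Lemma~\ref{lem:relation} applied to the $z_i$, the degree $D=[L:\Q(t)]$ is moderate.

Let $M$ be the normal closure of $L/\Q(t)$, and let $\Omega$ be the set of the $D$ embeddings $L\to M$ over $\Q(t)$. Put $\cA_0=\mathrm{Gal}(M/\Q(t))$. Let $\cG_0$ be the subgroup that fixes all algebraic numbers in $M$. Then $\cG_0$, acting on $\Omega$, is the monodromy group of $\CC L/\CC(t)$. A field $E$ between $\Q(t)$ and $L$ gives an $\cA_0$-invariant partition $\Pi_E$ of $\Omega$, in which two embeddings share a block when they agree on $E$.

\begin{lemma}\label{lem:model}
There are nonzero moderate polynomials $H\in\Z[t]$ and $W\in\Z[z]$, with $Q\mid W$, and elements $\theta\in L$ and $\eta\in\Z[\varphi]$, such that the following hold with $R=\Z[t][1/H]$.
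\begin{enumerate}
\item $L=\Q(t,\theta)$ and $K=\Q(t,\eta)$.
\item $P_\theta$ and $P_\eta$ are moderate and monic in $T$, and their discriminants are units in $R$.
\item $R[\theta]=\Z[z][1/W]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take primitive elements $\theta_0$ of $L$ and $\eta_0$ of $K$ over $\Q(t)$ that are linear combinations of the $z_i$ and of the $\varphi_j$, respectively, with integer coefficients between $0$ and $D^2$. Put $\theta=c_{\theta_0}\theta_0$ and $\eta=c_{\eta_0}\eta_0$. These elements are integral over $\Z[t]$, so $P_\theta$ and $P_\eta$ may be taken monic. Let $H$ be the product of their discriminants, of all $c_{z_i}$, and of $c_{1/Q}$. This gives parts 1 and 2.

The ring $R$ is normal and the discriminant of $P_\theta$ is a unit. So $R[\theta]$ is the integral closure of $R$ in $L$. It therefore contains the $z_i$ and $1/Q$. Hence $R[\theta]=\Z[z][1/Q][1/H(t(z))]$, and we take $W=Q^{1+\deg H}H(t(z))$.
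\end{proof}

Let $\tilde R$ be the integral closure of $R$ in $M$. It is the normal closure of a finite \'etale $R$-algebra, so it is finite \'etale and Galois with group $\cA_0$. Let $p$ be a prime with $H\not\equiv0\pmod p$. Choose a prime $\mathfrak P$ of $\tilde R$ above $pR$, and let $\cA\leqslant\cA_0$ be its decomposition group. Reduction modulo $\mathfrak P$ identifies $\Omega$ with the roots of $P_\theta\bmod p$, and $\cA$ with the Galois group of this polynomial over $\F_p(t)$. Let $\cG$ be the normal subgroup of $\cA$ that fixes the constants of the splitting field. Let $\sigma\in\cA$ act on these constants as the $p$th power. Then $\cA=\langle\sigma\rangle\cG$. Also $W\not\equiv0\pmod p$, because $R[\theta]/(p)\neq0$.

\begin{lemma}\label{lem:orbits}
For all but moderately many primes $p$, we have $\cG\leqslant\cG_0$, and these two groups have the same orbits on $\Omega^4$. In particular, $\cG$ is transitive on $\Omega$.
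\end{lemma}
\begin{proof}
Let $\mathcal O$ be the ring of algebraic integers in $M$, and put $\mathfrak p=\mathfrak P\cap\mathcal O$. Since $\mathfrak P$ is unramified over $p$, so is $\mathfrak p$. An element of $\cG$ acts trivially on $\mathcal O/\mathfrak p$, and hence on $\mathcal O$. This proves $\cG\leqslant\cG_0$.

Choose moderate integers $a_1,\ldots,a_4$ such that the elements $\zeta_\tau=\sum_ia_i\tau_i(\theta)$, for $\tau\in\Omega^4$, are distinct. The polynomial $F=\prod_\tau(T-\zeta_\tau)\in\Z[t,T]$ is obtained from $P_\theta$ by taking four resultants, so it is moderate. Discard the primes modulo which its discriminant is zero.

The absolutely irreducible factors of $F$ are the polynomials
\[
F_O=\prod_{\tau\in O}(T-\zeta_\tau)\in\mathcal O[t,T],
\]
where $O$ is a $\cG_0$-orbit. Every conjugate of $F_O$ is again such a factor. So the coefficients of $F_O$ generate a number field of degree at most $D^4$. By Gelfond's inequality, all their conjugates have absolute value at most $2^\Delta$ for a moderate $\Delta$.

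If $\deg F_O\geqslant2$, then one of the forms in (N) is nonzero at $F_O$. The norm of this value from that number field is a nonzero integer of moderate bit length. Discard its prime divisors, for every $O$. For the remaining primes, each $F_O\bmod\mathfrak p$ is separable and absolutely irreducible. So $\cG$ is transitive on each $O$.
\end{proof}

From now on, $p$ is as in Lemma~\ref{lem:orbits}. A \emph{step} is a pair $(\Pi',\Pi)$ of $\cA$-invariant partitions of $\Omega$ such that $\Pi'$ strictly refines $\Pi$, no $\cA$-invariant partition lies strictly between them, and $\Pi$ refines $\Pi_K$. For a block $\beta\in\Pi$, let $\Lambda_\beta$ be the set of blocks of $\Pi'$ inside $\beta$. The stabilizer $\cA_\beta$ induces a primitive group on $\Lambda_\beta$, which we call the \emph{group of the step}. The stabilizer $\cG_\beta$ induces a transitive normal subgroup of it.

\begin{lemma}\label{lem:step}
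If $1<d<\infty$ and $\varphi$ is not $B$-exceptional, then the group of some step has degree at most $B$ or is not affine.
\end{lemma}
\begin{proof}
Suppose that every step has an affine group of degree greater than $B$. Let $K\subseteq E\subsetneq E'\subseteq L$. Join $\Pi_{E'}$ to $\Pi_E$ by a chain of steps. By Lemma~\ref{lem:orbits}, every $\cG$-invariant relation on $\Omega$ of arity at most four is $\cG_0$-invariant. In particular, the partitions in the chain are $\cG_0$-invariant. They therefore correspond to a tower of fields from $\CC E$ to $\CC E'$, in which each extension has degree greater than $B$.

Take a step $(\Pi',\Pi)$ of the chain. For $\beta\in\Pi$, let $V_\beta$ be the unique minimal normal subgroup of the group induced by $\cA_\beta$ on $\Lambda_\beta$. It is contained in the group induced by $\cG_\beta$, and it makes $\Lambda_\beta$ an affine space. Consider the quadruples in $\Omega^4$ that lie in one block $\beta$ and whose $\Pi'$-blocks satisfy
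\[
\kappa_1-\kappa_2=\kappa_3-\kappa_4\quad\text{in }V_\beta .
\]
This relation is $\cG$-invariant, and hence $\cG_0$-invariant. So $(\cG_0)_\beta$ acts on $\Lambda_\beta$ by affine transformations, and the induced group normalizes $V_\beta$. It also contains $V_\beta$, since $\cG\leqslant\cG_0$. Thus every extension in the tower is affine. As $E$ and $E'$ were arbitrary, $\varphi$ is $B$-exceptional.
\end{proof}

\subsubsection{Counting values over finite fields}

Let $q=p^k$, and let $v\in\F_q^\nu$ satisfy $H(v)\neq0$. Extend $t\mapsto v$ to a homomorphism $\pi:\tilde R/\mathfrak P\to\overline{\F}_p$. There is a unique element $\Fr_v\in\cA$ with $\pi\circ\Fr_v=\pi^q$, and it lies in $\sigma^k\cG$. By Lemma~\ref{lem:model}, the points of $\overline{\F}_p^{\,\nu}$ with $W\neq0$ and $t=v$ are the $D$ distinct points $z_\omega=\pi(\omega(z))$, for $\omega\in\Omega$. Moreover,
\begin{equation}\label{eq:fiber}
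\begin{aligned}
z_\omega\in\F_q^\nu&\iff\Fr_v\,\omega=\omega,\\
\varphi(z_\omega)=\varphi(z_{\omega'})&\iff\omega\text{ and }\omega'\text{ share a block of }\Pi_K .
\end{aligned}
\end{equation}
The second line holds because $\eta\in\Z[\varphi]$ and distinct conjugates of $\eta$ differ by units of $\tilde R$.

We use the following form of the Lang--Weil estimate, which follows from~\cite[Theorem~5.2]{CM}:
\begin{enumerate}
\item[(LW)] If a polynomial of degree $\delta$ in $\nu+1$ variables over $\F_q$ is absolutely irreducible, then its number of zeros in $\F_q^{\nu+1}$ differs from $q^\nu$ by at most $6\delta^5q^{\nu-1/2}$.
\end{enumerate}

\begin{lemma}\label{lem:equi}
Let $J=S^{O(1)}$. There is a moderate $\Delta$ with the following property. If $p>\Delta$, if $\Pi'$ is an $\cA$-invariant partition of $\Omega$, and if $\Psi$ is a $J$-test for the action of $\cA$ on $\Pi'$, then for all $q=p^k$,
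\[
\Bigl|\,q^{-\nu}\sum_{v\in\F_q^\nu,\ H(v)\neq0}\Psi(\Fr_v)-\frac1{|\cG|}\sum_{g\in\sigma^k\cG}\Psi(g)\Bigr|\leqslant\frac{\Delta}{\sqrt q}.
\]
\end{lemma}
\begin{proof}
There are moderately many tuples, and their coefficients are moderate. So we may assume that $\Psi$ counts the fixed points in a single $\cA$-orbit $O\subseteq(\Pi')^b$, where $b\leqslant J$.

Let $\theta_\omega$ be the reduction of $\omega(\theta)$ modulo $\mathfrak P$. For $a_0,a_1\in\F_p$, a block $\kappa\in\Pi'$ and a tuple $\tau\in O$, put
\[
\xi_\kappa=\prod_{\omega\in\kappa}(a_0-\theta_\omega),\qquad\zeta_\tau=\sum_{i=1}^ba_1^i\,\xi_{\tau_i}.
\]
All but at most $D^3$ values of $a_0$ make the $\xi_\kappa$ distinct. Then all but at most $bD^{2b}$ values of $a_1$ make the $\zeta_\tau$ distinct. Fix such values.

The polynomial $F=\prod_{\tau\in O}(T-\zeta_\tau)$ is separable and lies in $\F_p[t,T]$. Its degree is moderate. To see this, extend the valuation $-\deg$ from $\F_p(t)$ to the splitting field, and note that each $\theta_\omega$ has degree at most $\deg P_\theta$. The absolutely irreducible factors of $F$ correspond to the $\cG$-orbits in $O$. A factor is defined over $\F_q$ exactly when its orbit is stable under $\sigma^k$. By~\eqref{eq:burnside}, the number of such factors is the mean of $\Psi$ on $\sigma^k\cG$.

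Suppose that neither $H$ nor the discriminant of $F$ vanishes at $v$. Then $\Psi(\Fr_v)$ is the number of roots of $F(v,T)$ in $\F_q$. Each root lies on exactly one factor, which must therefore be defined over $\F_q$. The number of excluded $v$ is at most a moderate multiple of $q^{\nu-1}$, and each of them contributes at most $|O|$ to either count. Applying (LW) to each factor defined over $\F_q$ finishes the proof.
\end{proof}

Define a function $\hat\varphi$ on $\F_q^\nu$ as follows. If $Q(z)\neq0$, then $\hat\varphi(z)=\varphi(z)$. Otherwise $\hat\varphi(z)$ is a tagged copy of $z$. Put
\[
\loss(q)=1-q^{-\nu}\,|\hat\varphi(\F_q^\nu)| .
\]
In the next lemma, $d=\infty$ is allowed again.

\begin{lemma}\label{lem:gap}
There are a power of two $J=S^{O(1)}$ and a moderate $\Delta$, depending only on $S$, such that the following hold for all but at most $\Delta$ primes $p$.
\begin{enumerate}
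\item If $d=1$, then $\loss(p^k)\leqslant\Delta/p$ for all $k\geqslant1$.
\item If $d>1$ and $\varphi$ is not $B$-exceptional, then $\loss(p^k)\geqslant1/(3J)$ for some $k\in\{1,\ldots,J\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $D$ is moderate, we can choose $J$ depending only on $S$ with $J\geqslant(B+\log_2D)^c$ whenever $d<\infty$.

Let $d=1$. The blocks of $\Pi_K$ are single points, and $t$ is part of $\varphi$. By~\eqref{eq:fiber}, $\varphi$ is injective where $W\neq0$. This gives part 1.

Let $d=\infty$. Take a transcendence basis $t$ of $K$ among the $\varphi_j$. It has fewer than $\nu$ elements. Let $W$ be the product of $Q$ and the numerator of $\prod_jc_{\varphi_j}(t(z))$, and discard the primes modulo which $W$ is zero. Where $W\neq0$, each $\varphi_j$ is a root of the nonzero polynomial $P_{\varphi_j}(t,T)$. So $|\hat\varphi(\F_p^\nu)|$ is at most a moderate multiple of $p^{\nu-1}$. Hence $\loss(p)\geqslant1/2$ for all $p$ above a moderate bound.

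Let $1<d<\infty$, and take the step $(\Pi',\Pi)$ given by Lemma~\ref{lem:step}. For $g\in\cA$ and $\beta\in\Pi$, let $n_\beta(g)$ be the number of blocks in $\Lambda_\beta$ that $g$ maps to themselves. Let $\col_\beta(g)$ equal $n_\beta(g)$ if this is at least $2$, and $0$ otherwise.

By~\eqref{eq:fiber}, the number of values of $\varphi$ on the points of $\F_q^\nu$ with $W\neq0$ and $t=v$ is the number of blocks of $\Pi_K$ that contain a fixed point of $\Fr_v$. Each of these blocks contains some $\beta\in\Pi$ with $n_\beta(\Fr_v)\geqslant1$. So the number of values is at most
\begin{equation}\label{eq:values}
\sum_{\beta\in\Pi}n_\beta(\Fr_v)-\frac12\sum_{\beta\in\Pi}\col_\beta(\Fr_v).
\end{equation}
The function $\sum_\beta n_\beta$ is a $1$-test on $\Pi'$. Its mean on every coset of $\cG$ is $1$, since $\cG$ is transitive.

Fix $\beta_0\in\Pi$. After multiplying $\sigma$ by an element of $\cG$, we may assume that $\sigma\beta_0=\beta_0$. Apply Lemma~\ref{lem:group} to the groups $A$ and $G$ induced on $\Lambda_{\beta_0}$ by $\cA_{\beta_0}$ and $\cG_{\beta_0}$. This gives $k$ and $\psi$. The coefficients of $\psi$ extend uniquely to $\cA$-invariant coefficients on the tuples contained in a single $\Lambda_\beta$. Give all other tuples the coefficient zero, and call the resulting $J$-test $\Psi$.

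If $g\beta\neq\beta$, then $g$ fixes no tuple in $\Lambda_\beta$. It follows that $\Psi\leqslant\sum_\beta\col_\beta$. A uniform element of $\sigma^k\cG$ stabilizes $\beta_0$ with probability $1/|\Pi|$, and in that event it induces a uniform element of $\sigma^kG$. By conjugation, all blocks contribute equally to the mean of $\Psi$. So the mean of $\Psi$ on $\sigma^k\cG$ is at least $1/J$.

Sum~\eqref{eq:values} over $v$, apply Lemma~\ref{lem:equi} to both tests, and count each point with $W=0$ as one more value. For a moderate $\Delta'$, we get
\[
q^{-\nu}|\hat\varphi(\F_q^\nu)|\leqslant1-\frac1{2J}+\frac{\Delta'}{\sqrt q}.
\]
Discarding the primes below $(6J\Delta')^2$ gives part 2.
\end{proof}

\subsubsection{Reduction to entropy approximation}

\begin{lemma}\label{lem:entropy}
$\SGI$ is Karp reducible to entropy approximation. Hence $\SGI\in\SZK$.
\end{lemma}
\begin{proof}
First let the instance be a map. By Lemma~\ref{lem:maps}, this also covers type (b). Take $J$ and $\Delta$ from Lemma~\ref{lem:gap}, and let $\lambda=S^{O(1)}$ be sufficiently large. We build a Boolean circuit $\Phi$ of polynomial size.

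Its input has $\ell$ bits. It consists of an integer $p\in[2^{\lambda-1},2^\lambda)$, an integer $k\in\{1,\ldots,J\}$, and $(\nu+1)J$ words of $2\lambda$ bits. Divide each word by $p$, obtaining a quotient and a remainder. Call the input \emph{valid} if
\begin{itemize}
\item $p$ is prime;
\item every word is less than $p\lfloor2^{2\lambda}/p\rfloor$;
\item the monic polynomial of degree $k$ whose other coefficients are the first $k$ remainders is irreducible over $\F_p$.
\end{itemize}
These conditions can be checked in polynomial time. For a valid input, the irreducible polynomial defines $\F_q$ with $q=p^k$, and the next $\nu k$ remainders define a point $z\in\F_q^\nu$. The circuit then outputs $p$, $k$, all quotients, all remainders except those defining $z$, and $\hat\varphi(z)$. On an invalid input, it outputs a tagged copy of the input.

The valid inputs split into classes that differ only in $z$. Each class is a copy of $\F_q^\nu$, and different classes have disjoint images. Therefore
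\[
\loss(\Phi):=1-2^{-\ell}\,|\mathrm{Im}\,\Phi|
\]
is the mean, over all inputs, of the quantity that equals $\loss(p^k)$ on valid inputs and $0$ on the others.

Suppose $d=1$. By Lemma~\ref{lem:gap}, $\loss(\Phi)\leqslant\varepsilon:=4\Delta2^{-\lambda}$. So all but a fraction $2\varepsilon$ of the inputs are alone in their fibers. The entropy of the output is thus at least $(1-2\varepsilon)\ell$.

Suppose $d>1$ and the promise holds. With probability at least $1/(4\lambda)$, the integer $p$ is a prime to which Lemma~\ref{lem:gap} applies. With probability $1/J$, the integer $k$ is the one provided by that lemma. At least a fraction $1/(2k)$ of the monic polynomials of degree $k$ are irreducible, so the input is then valid with probability at least $1/(4J)$. Hence
\[
\loss(\Phi)\geqslant\gamma:=\frac1{48\lambda J^3},
\]
and the entropy of the output is at most $\log_2|\mathrm{Im}\,\Phi|\leqslant\ell-\gamma$.

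For an instance of type (a), let $\Phi$ also receive the random bits used in Lemma~\ref{lem:maps}. It computes the map from them and copies them to its output. We supply enough words for the largest possible $\nu$. The bounds above then hold with $\varepsilon$ doubled and $\gamma$ halved.

Finally, take $\rho=\lceil4/\gamma\rceil$ independent copies of $\Phi$. The numbers $\rho$ and $\ell$ are polynomial in $S$ and $\lambda$, so $2\varepsilon\rho\ell\leqslant1$ for our choice of $\lambda$. The joint entropy is at least $\rho\ell-1$ if $d=1$, and at most $\rho\ell-4$ otherwise. Take $h=\rho\ell-2$ in Definition~\ref{def:ea}. The class $\SZK$ is closed under Karp reductions~\cite{SV}, which gives the last claim.
\end{proof}

\begin{remark}
The method does not extend to all exceptional instances. In Example~\ref{ex:power}, the map $\alpha\mapsto\alpha^\ell$ permutes $\F_q$ unless $q\equiv1\pmod\ell$. So part 2 of Lemma~\ref{lem:gap} fails without the promise. We do not know whether identifiability lies in $\AM$ when exceptional instances are allowed.
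\end{remark}

\begin{remark}
It matters that competing parameter values may be complex. For a quartic polynomial $h$, the map $(z,w)\mapsto(z,w^3+h(z)w)$ has $d=3$. Almost every real point is alone in its real fiber if and only if $h\geqslant0$ on the reals. Deciding this is coNP-hard~\cite{MK}.
\end{remark}

\begin{corollary}\label{cor:final}
Suppose that the polynomial hierarchy does not collapse to its second level, and let $B$ be any polynomial in the length of a Boolean formula. Then neither of the following exists.
\begin{enumerate}
\item A randomized polynomial-time Turing reduction from satisfiability to structural global identifiability that queries no $B$-exceptional instance.
\item A polynomial-time map that sends unsatisfiable formulas to identifiable instances, and sends formulas with exactly one satisfying assignment to instances that are neither identifiable nor $B$-exceptional.
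\end{enumerate}
In particular, $\SGI$ is neither NP-hard nor coNP-hard, and no polynomial-time construction turns every formula with $N$ satisfying assignments into an instance with $d=1+N$.
\end{corollary}
\begin{proof}
By~\cite{BHZ}, it suffices to show in each case that unsatisfiability would lie in $\AM$. Protocols with a constant number of rounds can be reduced to two rounds~\cite{AB}.

In case 1, Arthur sends the random bits of the reduction, and Merlin supplies the answers to all queries. The answers are checked in parallel, with small error, by the $\AM$ and $\coAM$ protocols of Theorem~\ref{thm:main}. Arthur accepts if all checks pass and the reduction answers ``unsatisfiable''. The first false answer, if there is one, concerns a query that satisfies the promise. So it is detected with high probability.

In case 2, Arthur applies the Valiant--Vazirani reduction~\cite{VV} polynomially many times, and Merlin must prove that all resulting instances are identifiable. If the formula is unsatisfiable, they all are. Otherwise, with high probability one of the new formulas has exactly one satisfying assignment, and Merlin fails on the corresponding instance.

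The last claim is case 2 with $B=2$.
\end{proof}

\end{document}
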